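# Tracking a Lipschitz signal via a one-bit channel with undetected error bursts: recovery takes a half-iterate of the logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with a known initial value and bounded increments is tracked in real time, with one bit per sample and without feedback. We ask how soon a fixed accuracy can be restored after a burst of $b$ corrupted bits, if one encoder and one decoder must serve all $b$. Among slowly varying recovery times $T(b)$, the threshold for a burst of erasures is of order $\log b$. For a burst of undetected errors it is given by $T(T(b))\asymp\log b$. Thus no power of $\log b$ is attainable, while every positive power of $b$ is. For $e$ erasure bursts and $k$ error bursts, the $(e+2k)$-th iterate of $T$ appears. We find the exact threshold constant, also in the presence of background errors, when the accuracy is $3,5,7,\dots$ times the bound on the increments. We also find it for bounded-error estimation of fully observed linear systems with spectral radius one and bounded disturbances. The half-iterate law holds in mean square as well, for a random walk and a burst produced by an independent copy of the transmitter.

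## 1 Introduction

This paper concerns real-time tracking of a signal over a channel that carries one bit per measurement and may corrupt bits without warning. The classical method for a one-bit channel is delta modulation, in particular the adaptive scheme of Jayant [2]. Its decoder accumulates the received bits, so the effect of a wrong bit may persist. The usual remedy is to introduce leakage; see, e.g., [3]. Dokuchaev [1] gave a version of Jayant's scheme that tracks signals with bounded increments and occasional jumps over a noiseless channel. He asked for a scheme that withstands errors of which the decoder is unaware [1, Remark 2]. He also asked about vector signals, mean square error, and the cost of causality.

Tree codes [4], anytime codes [5] and the trajectory codes of Ostrovsky, Rabani and Schulman [6] permit tracking under undetected errors; see [7] for a recent explicit tree code. The distance property of such codes guarantees decoding when errors occupy a small fraction of every final segment of the transmission. After a burst of length $b$, this takes time proportional to $b$. Saberi, Farokhi and Nair [8] studied worst-case estimation with a bounded number of errors in a window of fixed length. The closest work on recovery time is by Etezadi, Khisti and Trott [9]. They bounded the rate needed to recover a Markov source within a given time after an *erasure* burst of *given* maximal length.

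A signal with bounded increments moves by $O(b)$ during a burst of length $b$, so only about $\log b$ bits are missing afterwards. One might expect recovery in time $O(\log b)$. We show that this holds for an erasure burst and fails for an undetected burst of unknown length. For slowly varying recovery times $T$, what must be comparable to $\log b$ is $T(T(b))$.

Theorem 1 gives the threshold for any fixed numbers of bursts of the two kinds. Its constant is exact when the accuracy is $3,5,7,\dots$ times the bound on the increments, and it is approached by a delta modulator with added check bits. Theorem 2 gives the exact threshold for fully observed linear systems with spectral radius one. Theorem 3 shows that the same order is necessary for a random walk in mean square, under interference from an independent transmitter. Theorem 4 answers the question of [1] for signals with jumps and sparse undetected errors, when the bound on the ordinary increments is known. All guarantees concern times after recovery. Errors before recovery can be very large, and this is unavoidable (Remark 2).

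Several ingredients have precedents. Splitting the disagreements of two codewords into two error patterns is the standard argument for burst-correcting codes [10]. Interference by an independent copy of the transmitter comes from the theory of arbitrarily varying channels [11]. Our check bits are a form of binning, as in [9], implemented by modulo coding [12]. Their multipliers are chosen by a potential argument of the type used in [13, 14]. To our knowledge, the law of iterates and its constants are new.

## 2 Problem statement and the results

Logarithms are to base 2. As in [1], a signal is sampled with period $\delta$ and changes by at most $D\delta$ between samples. We take $D\delta$ as the unit of measurement, so that
$$
x_0=0,\qquad |x_n-x_{n-1}|\le 1,\quad n=1,2,\dots \tag{1}
$$
In slot $n$, the encoder sends a bit $h_n$ determined by $n$ and $x_1,\dots,x_n$. The decoder receives $g_n\in\{0,1,?\}$ and produces an estimate $y_n$ determined by $g_1,\dots,g_n$. The slot is *erased* if $g_n={?}$, and *flipped* if $g_n=1-h_n$. There is no feedback.

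A *recovery profile* is a nondecreasing unbounded function $T:[1,\infty)\to[1,\infty)$ that is slowly varying, i.e., $T(2b)/T(b)\to1$. It follows that $T(cb)\sim T(b)$ for every $c>0$, and that $T(b)=o(b)$.

Fix a profile $T$, a number $\theta\in[0,1/2)$, and integers $e,k\ge0$ with
$$r=e+2k\ge1 .$$
Given an integer $L\ge1$, we use the following terms.

- An interval of $b$ slots with last slot $j$ is *expired* at time $n$ if $n-j\ge T(b)+L$. The empty interval is also expired.
- A set $F\subset\{1,\dots,n\}$ is *sparse* at time $n$ if, for every $\ell\ge1$, at most $\theta\ell$ of the integers $n-\ell+1,\dots,n$ lie within distance $L$ of $F$.
- Time $n$ is *clear* if, up to time $n$, the erased slots are covered by $e$ expired intervals, and the flipped slots are covered by $k$ expired intervals and one sparse set.

The sparse set represents background errors, and it is empty if $\theta=0$. The basic case is $e=0$, $k=1$, $\theta=0$: one undetected burst of unknown position and length.

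We call $T$ *attainable with accuracy $E$* if there are an encoder, a decoder and an integer $L$ such that $|x_n-y_n|\le E$ for every signal, every received sequence and every clear time $n$. Let $T^{[r]}$ be the $r$-fold composition of $T$, and set
$$
\Lambda_r(T)=\liminf_{b\to\infty}\frac{T^{[r]}(b)}{\log b},\qquad
\kappa=(1-2\theta)\,\frac{E-1}{E+1}.
$$

The following algorithm is used for $E=2m-1$, where $m\ge2$ is an integer. Its parameters are an integer $K$ and multipliers $\alpha_1,\alpha_2,\ldots\in[0,1)$, chosen in the Appendix. Put $N=mK$ and $q=(m-1)K$.

1. At time $jm$, the encoder finds the unique integer $z_j$ with
$$z_j\equiv j \pmod 2,\qquad z_j-1\le x_{jm}/m<z_j+1 .$$
2. In slot $jm$, $j\ge1$, it sends $1$ if $z_j>z_{j-1}$, and $0$ otherwise.
3. The slots $iN,\dots,(i+1)N-1$ form *frame* $i$. For $i\ge1$, the $q$ remaining slots of this frame carry the first $q$ binary digits of the fractional part of $\alpha_iZ_i$, where $Z_i=z_{iK}$. In frame 0 they carry zeros.
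4. At time $n$, the decoder looks for a walk $z'$, with $z'_0=0$ and steps $\pm1$, such that $n$ would be clear had $z'$ been transmitted. It outputs $y_n=mz'_{\lfloor n/m\rfloor}$. If there is no such walk, it keeps its previous estimate.

Under (1), we have $z_0=0$, $z_j-z_{j-1}=\pm1$, and
$$
|x_n-mz_{\lfloor n/m\rfloor}|\le m+(m-1)=E. \tag{2}
$$

**Theorem 1.** *Consider the signals (1), and let $E>1$.*

*(i) If $\Lambda_r(T)<1/\kappa$, then $T$ is not attainable with accuracy $E$.*

*(ii) If $E$ is an odd integer and $\Lambda_r(T)>1/\kappa$, then $T$ is attainable with accuracy $E$ by the algorithm above. Moreover, for given $E$, $\theta$ and $\lambda>1/\kappa$, one encoder serves all $T,e,k$ with $\Lambda_{e+2k}(T)>\lambda$.*

Next, replace (1) by the system
$$
x_0=0,\qquad x_n=\Phi x_{n-1}+\xi_n\in\mathbf R^p,\qquad |\xi_n|\le1, \tag{3}
$$
where $|\cdot|$ is the Euclidean norm and the encoder observes $x_n$. Set
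$$\Gamma=\sum \frac{s(s+1)}2 ,$$
where the sum runs over the complex Jordan blocks of $\Phi$ with eigenvalues of modulus one, and $s$ is the size of the block.

**Theorem 2.** *Let $\Phi$ have spectral radius one.*

*(i) If $\Lambda_r(T)<\Gamma/(1-2\theta)$, then $T$ is not attainable for (3) with any finite accuracy.*

*(ii) If $\Lambda_r(T)>\Gamma/(1-2\theta)$, then $T$ is attainable for (3) with some finite accuracy.*

In the next theorem, $x$ is a simple symmetric random walk, and the encoder may use private randomness. *Interference on an interval $I$* means that, in the slots of $I$, the decoder receives the bits of an independent copy of the signal and encoder. All other slots are received correctly.

**Theorem 3.** *Suppose that, for some encoder, decoder and constants $C,L$, we have $\mathbf E|x_n-y_n|^2\le C$ for every $n$ under interference on any fixed interval that is expired at time $n$. Then $\Lambda_2(T)\ge1/3$. Conversely, such an encoder and decoder exist if $\Lambda_2(T)>1$.*

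Finally, we allow jumps of arbitrary size, with background errors but without the long bursts. Write $\log^+u=\log\max(u,1)$.

**Theorem 4.** *Let $E\ge3$ be an odd integer, and let $0<\gamma<\kappa/2$. There are an encoder of the form 1–3, a decoder and an integer $L$ with the following property. For every real sequence $x$ with $x_0=0$, we have $|x_n-y_n|\le E$ whenever*

*(a) the set $\{j\le n: g_j\ne h_j\}$ is sparse at time $n$;*

*(b) $|x_j-x_{j-1}|\le1$ for $\max(0,n-L)<j\le n$;*

*(c) $\sum_{j=n-\ell+1}^{n}\log^+|x_j-x_{j-1}|\le\gamma\ell$ for $1\le\ell\le n$.*

All proofs are in the Appendix.

The reason for the iterates is as follows. Consider a long stretch of $b$ slots, then a stretch of about $T(b)$ slots, and then about $T(T(b))$ final slots. The burst may have been the first stretch, with the second one genuine. It may also have been the second stretch, with the first one genuine. In both cases the decoder must have recovered by the end. The two explanations can place the signal at a distance of order $b$ apart, and only the final slots are trusted by both. These slots must therefore carry about $\log b$ bits. Part (ii) of Theorem 1 shows that there is no further obstruction of this order.

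**Remark 1.** Let $\theta>0$. If the background errors form a stationary process with error probability $\varepsilon$ per slot, then they fail to be sparse at a given time with probability at most $(2L+1)\varepsilon/\theta$. This follows from the maximal ergodic theorem, applied to the indicator of their $L$-neighbourhood.

**Remark 2.** Fast recovery forces large transient errors. Suppose that $k\ge1$ and that $T$ is attained with accuracy $E$. Let $n=b+\lceil T(b)\rceil+L$. Transmit $x_j=-j$, and replace the last $n-b$ bits by those of $x'_j=j$. Time $n$ is clear for $x'$, so $|x_n-y_n|\ge2n-E$. Thus a burst of length about $T(b)$ can cause a temporary error of order $b$.

**Remark 3.** For fixed parameters, the algorithm of Theorem 1 can be run in time polynomial in $n$ per slot, provided that $\lceil T(b)\rceil$ is computable in time polynomial in $b$. The multipliers are discussed after the proof of Theorem 1(ii). The decoder can enumerate the $O(n^{2(e+k)})$ choices of intervals and search backwards by dynamic programming. Its state consists of the position of the walk, the counter in the definition of sparsity, and a bounded window of steps and error indicators.

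## 3 Illustrative examples

**One burst.** Take $E=3$ and $\theta=0$, so that $\kappa=1/2$. The threshold for one erasure burst is $T(b)=2\log b$. For one undetected burst, it is
$$T(T(b))=2\log b .$$

**Elementary profiles.** For $T(b)=(\log b)^c$ and for $T(b)=2^{(\log\log b)^c}$, with any $c>0$, we have $\Lambda_2(T)=0$. If $k\ge1$, neither profile is attainable with any finite accuracy. For $T(b)=2^{(\log b)^c}$ with $0<c<1$, we have $\Lambda_r(T)=\infty$ for every $r$. This profile is attainable with accuracy 3 for all $e$ and $k$, and it is eventually smaller than every positive power of $b$.

**Profiles near the threshold.** For all $\lambda>0$ and $r\ge1$, there is a profile with $T^{[r]}(b)=\lambda\log b$ for large $b$. We use Abel's classical construction of fractional iterates; cf. [15]. Let $G(b)=\lambda\log b$, and let $b_0$ be large. Let $\psi$ be the increasing affine map of $[G(b_0),b_0]$ onto $[0,1]$, extended by $\psi(b)=\psi(G(b))+1$. Put
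$$T(b)=\psi^{-1}(\psi(b)-1/r),\qquad b\ge b_0,$$
and let $T$ be constant on $[1,b_0]$. For large $b$, we have $T^{[r]}(b)=G(b)$ and $G(T(b))=T(G(b))$.

It remains to check slow variation. Since $G'\le1/2$ eventually, we have $b-T(b)\ge2\,[G(b)-T(G(b))]$, so $b-T(b)\to\infty$. Hence $\lambda\log(b/T(b))=G(b)-T(G(b))\to\infty$. Away from a discrete set, differentiation gives
$$T'(b)=T'(G(b))\,T(b)/b .$$
This shows successively that $T'$ is bounded, that $T'\to0$, and that $bT'(b)/T(b)\to0$, as required.

**A vehicle.** For the position and velocity of a vehicle in three dimensions, $\Phi$ has three Jordan blocks of size two, so $\Gamma=9$. The threshold for one undetected burst, with $\theta=0$, is $T(T(b))=9\log b$.

**A jump.** With $E=3$ and small $\theta>0$, Theorem 4 allows $\gamma$ close to $1/4$. After a large isolated jump of size $J$, accuracy $3D\delta$ is restored in about $4\log J$ slots, despite sparse undetected errors. For comparison, the error bound at sampling times in [1], for a noiseless channel, exceeds $3D\delta$.

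## 4 Discussion and future developments

1. The factor $(E-1)/(E+1)$ in $\kappa$ reflects the cost of causality. By Lemma 2 below, causal tracking generates at least $2/(E+1)$ bits per sample, and steps 1 and 2 attain this rate for odd $E$. A non-causal description needs at most $1/E$ bits per sample asymptotically [16].
2. The theorems do not decide the case of equality at the threshold. If $E>3$ is not an odd integer, Theorem 1(ii) applies with the largest odd integer below $E$, which leaves a gap in the constant. We prove no attainability result for $1<E<3$.
3. The exact constant in Theorem 3 lies between $1/3$ and $1$. We have not determined it, and we have not optimized $L$.
4. Our model has no feedback and no randomness shared by the encoder and decoder. It would be useful to know how much of either is needed for logarithmic recovery from undetected bursts.

## Appendix: Proofs of Theorems 1–4

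At time $n$, slot $j$ has *age* $n-j+1$. Thus the ages in $(u,v]$ correspond to the slots $n-v<j\le n-u$. Expired intervals and sparse sets contain no slot of age at most $L$.

Call two bit strings of length $n$ *confusable* if they agree outside a union of $r$ expired intervals and two sparse sets. This holds if and only if some received word makes time $n$ clear for both strings.

Indeed, given such a word, every slot where the strings differ is either erased or flipped for one of them. Conversely, given confusable strings, erase $e$ of the intervals. In the unerased slots of $k$ further intervals and of the first sparse set, use the second string. Everywhere else use the first string. Time $n$ is then clear for both.

Consequently, if accuracy $E$ is attained, then signals with confusable strings satisfy
$$|x_n-x'_n|\le2E. \tag{4}$$

### A.1 Lower bounds

**Lemma 1.** *Let $\lambda>\Lambda_r(T)$. For infinitely many $n$, there are integers $n=a_0>a_1>\dots>a_r$ such that $a_r\le\lambda\log n$ and each range of ages $(a_i,a_{i-1}]$ is an expired interval.*

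*Proof.* Put $a_i=\lceil T(a_{i-1})\rceil+L$. By slow variation, $a_i\sim T^{[i]}(n)$. Hence the sequence decreases for large $n$, and $a_r\le\lambda\log n$ infinitely often. The $i$-th interval has length at most $a_{i-1}$ and is followed by $a_i$ slots, so it is expired. $\square$

**Lemma 2.** *Suppose that an encoder and a decoder track all signals (1) with accuracy $E$ over the noiseless channel. Fix $x_0,\dots,x_s$ satisfying (1). Then its continuations produce at least $2^{\rho u-2}$ different words $(h_{s+1},\dots,h_{s+u})$, where $\rho=2/(E+1)$.*

*Proof.* For a word $\omega$ of length $i$ that occurs, let $S_\omega$ be the closure of the set of values $x_{s+i}$ of the continuations producing $\omega$. Let $l_\omega$ be its Lebesgue measure. These continuations lead to the same estimate, so $S_\omega$ is a nonempty compact set of diameter at most $2E$. The measure $l$ of $S_\omega+[-1,1]$ therefore satisfies
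$$l_\omega+2\le l\le2E+2 .$$
The set $S_\omega+[-1,1]$ is the union of the sets $S_{\omega a}$ over the one or two extensions $\omega a$ that occur.

Let $\varphi(l)=2^{l/(E+1)}$. If there is one extension, then $\varphi(l_{\omega a})=\varphi(l)$. If there are two, then, since $\varphi(l)\le4$,
$$\varphi(l_{\omega0})+\varphi(l_{\omega1})\ge2\sqrt{\varphi(l_{\omega0}+l_{\omega1})}\ge2\sqrt{\varphi(l)}\ge\varphi(l).$$
Also $\varphi(l)\ge2^\rho\varphi(l_\omega)$. Hence $\sum_\omega\varphi(l_\omega)$ grows by a factor of at least $2^\rho$ at each step. It starts at 1, and each term is at most 4. $\square$

**Proof of Theorem 1(i).** Suppose that $T$ is attainable, and let $\lambda>\Lambda_r(T)$. It suffices to show that $\lambda\kappa\ge1$. Fix an integer $P\ge L$, take a large $n$ from Lemma 1, and put
$$f=\max(0,\lfloor\theta P\rfloor-2L),\qquad M=\lceil\lambda\log n/P\rceil,\qquad t=MP .$$
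Divide the ages $(0,t]$ into periods $(jP,(j+1)P]$, $0\le j<M$. In each period with $j\ge2$, put the oldest $f$ slots into a set $F$ and the next $f$ slots into a set $F'$.

Both sets are sparse. This is clear if $f=0$. Otherwise, the $L$-neighbourhood of each piece has at most $\theta P$ elements. It meets the last $\ell$ slots only if $(j-1)P<\ell$, and there are at most $\ell/P$ such $j\ge2$.

Let $V$ consist of the remaining slots of age at most $t$. Then
$$|V|=M(P-2f)+4f .$$
By Lemma 1, any two strings that agree on $V$ are confusable.

Consider the multiples of $2t+2E+1$ in $[0,n-t]$. For each of these levels, fix a signal that reaches it at time $n-t$. Continuations from different levels end more than $2E$ apart at time $n$. By (4), they produce different words on $V$.

The set $V$ contains $M$ disjoint runs of $P-2f$ consecutive slots. Every time is clear for the noiseless channel, so Lemma 2 applies. Apply it to the runs in chronological order. For each word obtained on the earlier runs, fix one signal producing it, and keep this signal constant until the next run. In this way each level yields at least $2^{M(\rho(P-2f)-2)}$ words on $V$. Hence
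$$\frac{n-t}{2t+2E+1}\;2^{M(\rho(P-2f)-2)}\le2^{M(P-2f)+4f}.$$
Take logarithms, divide by $\log n$, and let $n\to\infty$. We obtain
$$1\le\lambda\big[(1-\rho)(1-2f/P)+2/P\big].$$
As $P\to\infty$, the right side tends to $\lambda(1-\rho)(1-2\theta)=\lambda\kappa$. $\square$

### A.2 The check bits

Let $\|u\|$ be the distance from $u$ to the nearest integer. We work in dimension $p$, to cover Theorem 2 as well. Suppose that frame $i$ contains the first $q$ binary digits of the fractional part of $\langle\alpha_i,Z_i\rangle$, where $Z_i\in\mathbf Z^p$. If $Z_i$ and $Z_i'$ give the same digits, then $d_i=Z_i-Z'_i$ satisfies
$$\|\langle\alpha_i,d_i\rangle\|<2^{-q}. \tag{5}$$

**Lemma 3.** *Let $\pi(d)\ge0$ and $Q(d,d')\ge0$, for $d,d'\in\mathbf Z^p$, satisfy $\sum_d\pi(d)\le1$ and $\sum_{d'}Q(d,d')\le1$ for every $d$. There are $\alpha_1,\alpha_2,\ldots\in[0,1)^p$ with the following property. For all $1\le s\le s'$ and all nonzero $d_s,\dots,d_{s'}\in\mathbf Z^p$, the number $\nu$ of indices satisfying (5) obeys*
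$$2^{(q-1)\nu}\,\pi(d_s)\prod_{i=s+1}^{s'}Q(d_{i-1},d_i)\le4^{\,s'-s+1}.$$

*Proof.* Let $\chi(\alpha,d)=2^{q-1}$ if $\|\langle\alpha,d\rangle\|<2^{-q}$, and let $\chi(\alpha,d)=1$ otherwise. For $d\ne0$ and uniformly distributed $\alpha$, the number $\langle\alpha,d\rangle$ is uniform modulo one. Hence the mean of $\chi(\alpha,d)$ is at most 2.

For $d\ne0$, define $W_0(d)=0$ and
$$W_i(d)=\tfrac14\,\chi(\alpha_i,d)\Big(\pi(d)+\sum_{d'\ne0}W_{i-1}(d')\,Q(d',d)\Big).$$
If $\sum_dW_{i-1}(d)\le1$, then the mean of $\sum_dW_i(d)$ over $\alpha_i$ is at most $\frac14\cdot2\cdot2=1$. We can therefore choose the $\alpha_i$ successively so that $\sum_dW_i(d)\le1$ for all $i$. Keeping only the contribution of the given sequence, we get
$$1\ge W_{s'}(d_{s'})\ge4^{-(s'-s+1)}\,2^{(q-1)\nu}\,\pi(d_s)\prod_{i=s+1}^{s'}Q(d_{i-1},d_i).\qquad\square$$

Given $r$ expired intervals, call a range of ages $(u,v]$, with integers $0\le u\le v$, *free* if it meets none of them.

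**Lemma 4.** *Let $0<\lambda<\Lambda_r(T)$ and $C_0\ge1$. There is $A_0$, depending only on $T,r,\lambda,C_0$, with the following property. For any $r$ intervals expired at time $n$ and any integer $A\in[A_0,n]$, some free range $(u,v]$ with $v\le A$ satisfies*
$$v>C_0u+\lambda\log A .$$

*Proof.* Suppose that $v\le C_0u+\lambda\log A$ for all free ranges with $v\le A$. Below, $o(1)$ refers to $A\to\infty$, uniformly in $n$, $L$ and the intervals. We construct integers $A=w_0>w_1>\dots>w_r$ such that $(0,w_i]$ meets at most $r-i$ of the intervals and
$$w_i\ge(1-o(1))\,T^{[i]}(A).$$

Let $w_i$ be given, with $i<r$. For large $A$ we have $T^{[r]}(A)\ge\lambda\log A$, and $T^{[r]}(A)=o(T^{[i]}(A))$. Hence $w_i>2\lambda\log A$. Let $u$ be the least integer for which $(u,w_i]$ is free. Our supposition gives $u\ge w_i/(2C_0)>0$.

Thus the age $u$ belongs to one of the intervals. Write the ages of this interval as $(w_{i+1},w_{i+1}+b]$. It meets $(0,w_i]$ but not $(0,w_{i+1}]$, and $w_{i+1}\ge T(b)$ because it is expired. At least one of $w_{i+1}$ and $b$ is at least $w_i/(4C_0)$. Since $T(s)\le s$ for large $s$, in either case
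$$w_{i+1}\ge T\big(w_i/(4C_0)\big)\ge(1-o(1))\,T^{[i+1]}(A).$$
This completes the construction.

The range $(0,w_r]$ is free, so $(1-o(1))T^{[r]}(A)\le w_r\le\lambda\log A$. For large $A$, this contradicts $\lambda<\Lambda_r(T)$. $\square$

For two transmissions with $Z_0=Z'_0$, and a time $n$, set
$$\sigma=\max\{i:\ iN\le n,\ d_i=0\},\qquad A=n-\sigma N. \tag{6}$$
Thus $A$ is the time since the encoded states last coincided at the start of a frame.

**Lemma 5.** *Let the multipliers be given by Lemma 3. Suppose that there are constants $B\ge1$, $\beta>0$ and $c\in(0,1]$ such that every pair of transmissions satisfies, at every time $n$,*
$$Q(d_{i-1},d_i)\ge1/B,\qquad\pi(d_i)\ge cA^{-\beta},\qquad\sigma<i\le n/N. \tag{7}$$
*Suppose also that*
$$\kappa_N:=\frac{(q-1)(1-2\theta)-2-\log B}{N}>0,\qquad\frac\beta{\kappa_N}<\Lambda_r(T).$$
*Then, for all sufficiently large $L$, any two confusable transmissions have $A<L$.*

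*Proof.* Take $L\ge N$. Let the strings agree outside $r$ expired intervals and two sparse sets $F,F'$. We may assume that $A\ge1$. Let $(u,v]$ be a free range with $v\le A$.

The frames contained in this range are consecutive and have $d_i\ne0$. Their number lies between $(v-u)/N-2$ and $v/N$. A frame that meets $F$ lies entirely within distance $L$ of $F$, and likewise for $F'$. Hence at most $2\theta v/N$ of these frames meet $F\cup F'$. On all the others the two strings agree, so (5) holds.

Lemma 3 and (7) now give
$$(q-1)\Big(\frac{(1-2\theta)v-u}{N}-2\Big)\le(2+\log B)\frac vN+\beta\log A+\log\frac1c .$$
This also holds if the range contains no frame, since the left side is then nonpositive. As $q\le N$, it follows that
$$\kappa_Nv\le u+\beta\log A+2q+\log(1/c).$$

Choose $\lambda$ with $\beta/\kappa_N<\lambda<\Lambda_r(T)$. If $A$ exceeds a constant independent of $L$, then every free range with $v\le A$ satisfies $v\le u/\kappa_N+\lambda\log A$. By Lemma 4, $A$ is therefore bounded by a constant independent of $L$. Take $L$ larger than this constant. $\square$

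**Proof of Theorem 1(ii).** Let $1/\kappa<\lambda<\Lambda_r(T)$. Choose $\beta$ with $1<\beta<\lambda\kappa$. Put
$$\pi(d)=c_\beta(1+|d|)^{-\beta},\qquad Q(d,d')=\pi(d'-d),\qquad B=(7K)^\beta/c_\beta, \tag{8}$$
where $c_\beta$ normalizes $\pi$ on $\mathbf Z$. Take the multipliers from Lemma 3.

For two walks with steps $\pm1$, and for $\sigma<i\le n/N$, we have $|d_i-d_{i-1}|\le2K$ and $|d_i|\le2K(i-\sigma)\le A$. Hence (7) holds with $c=c_\beta2^{-\beta}$. As $K\to\infty$,
$$\kappa_N\to(1-1/m)(1-2\theta)=\kappa .$$
Fix $K$ so that $\lambda\kappa_N>\beta$. The encoder now depends only on $E$, $\theta$ and $\lambda$.

Choose $L$ by Lemma 5, and let $n$ be clear. The true walk $z$ is a candidate in step 4, so the decoder finds some walk $z'$. The two strings are confusable, so $A<L$. Thus $z_{\sigma K}=z'_{\sigma K}$, and the strings agree in the slots $\sigma N+1,\dots,n$. By step 2, $z_{\lfloor n/m\rfloor}=z'_{\lfloor n/m\rfloor}$. Now (2) gives $|x_n-y_n|\le E$. $\square$

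Concerning Remark 3, this proof uses Lemma 3 only for $|d_i|\le2Ki$, so $W_i$ may be restricted to this range. We may also take $\beta$ rational and replace $\pi(d)$ by a power of $1/2$ that is smaller by a bounded factor. Then $\sum_dW_i(d)$ is a step function of $\alpha_i$ with $O(i^2)$ rational breakpoints, and its values have polynomially many binary digits. It can be minimized in time polynomial in $i$.

### A.3 Linear systems

**Proof of Theorem 2.** Let $\mathcal B$ be the closed unit ball. The set of possible values of $x_n$ is
$$\mathcal R_n=\mathcal B+\Phi\mathcal B+\dots+\Phi^{n-1}\mathcal B .$$
These sets are convex and symmetric, contain $\mathcal B$, and increase with $n$. We first show that
$$\operatorname{vol}\mathcal R_n\asymp n^\Gamma. \tag{9}$$

A change of basis or of norm changes these volumes by bounded factors. It therefore suffices to treat a single real Jordan block. For an eigenvalue of modulus less than one, the volume is bounded above and below.

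For an eigenvalue $\mu$ of modulus one, represent the block as $\mu(I+S)$, where $S$ sends each basis vector to the next and the last to zero. It acts on $\mathbf R^s$ if $\mu=\pm1$, and on $\mathbf C^s$ for a conjugate pair. The ball is invariant under multiplication by $\mu$, so we may take $\mu=1$. The $i$-th coordinate of any point of $\mathcal R_n$ is then $O(n^i)$. This gives the upper bound.

For the lower bound, use disturbances parallel to the first basis vector. They show that $\mathcal R_n$ contains vectors $v_1,\dots,v_s$ with coordinates
$$(v_l)_i=\sum_{j=0}^{n-1}\binom j{i-1}\Big(\frac jn\Big)^{l-1}\sim\frac{n^i}{(i-1)!\,(i+l-1)} .$$
The Hilbert matrix is nonsingular, so $|\det(v_1,\dots,v_s)|\asymp n^{s(s+1)/2}$. The set $\mathcal R_n$ contains all combinations of the $v_l$ with coefficients of modulus at most $1/s$. These have volume of order $n^{s(s+1)/2}$ in the real case and $n^{s(s+1)}$ in the complex case. The latter case accounts for two conjugate blocks. This proves (9).

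(i) Suppose that $T$ is attainable with accuracy $E>0$. Let $\lambda>\Lambda_r(T)$, and take $n$ and $V$ as in the proof of Theorem 1(i). A maximal subset of $\mathcal R_n$ with mutual distances greater than $2E$ has at least $\operatorname{vol}\mathcal R_n/\operatorname{vol}(2E\mathcal B)$ points. By (4), trajectories ending at these points produce different words on $V$. Hence $n^\Gamma=O(2^{|V|})$. Letting $n\to\infty$ and then $P\to\infty$ gives $\Gamma\le\lambda(1-2\theta)$. This proves (i).

(ii) Let $Z_i$ be a point of $\mathbf Z^p$ nearest to $x_{iN}$. Use all slots of each frame for check bits, so that $q=N$. For two trajectories, $d_i$ is within distance $\sqrt p$ of $x_{iN}-x'_{iN}$. Therefore, with $c_1=2+2\sqrt p$,
$$d_i-\Phi^{\,l}d_{i'}\in c_1\mathcal R_{l+1},\qquad l=(i-i')N>0. \tag{10}$$

Any translate of $c_1\mathcal R_l$ contains at most $c_2l^\Gamma$ lattice points, for a constant $c_2\ge1$. This follows from (9), since the unit cubes centred at these points lie in a translate of $(c_1+\sqrt p)\mathcal R_l$.

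Choose $\beta$ with $\Gamma<\beta<(1-2\theta)\Lambda_r(T)$, and put $B=c_2(N+1)^\Gamma$. Define
$$Q(d,d')=B^{-1}\,\mathbf 1\{d'-\Phi^Nd\in c_1\mathcal R_{N+1}\},\qquad
\pi(d)=c_3\sum_{j\ge0}2^{-j\beta}\,\mathbf 1\{d\in c_1\mathcal R_{2^j}\}.$$
For small $c_3\in(0,1]$, these functions satisfy the assumptions of Lemma 3, and we take the multipliers from that lemma.

By (10) with $i'=i-1$, we have $Q(d_{i-1},d_i)=1/B$. By (10) with $i'=\sigma$, we have $d_i\in c_1\mathcal R_{A+1}$ for $\sigma<i\le n/N$, so $\pi(d_i)\ge c_3(2A)^{-\beta}$. Thus (7) holds. Since $\kappa_N\to1-2\theta$, Lemma 5 applies for large $N$.

The decoder outputs $x'_n$ for any trajectory $x'$ for which $n$ would be clear, and zero if there is none. At a clear time we have $A<L$ and $|x_{\sigma N}-x'_{\sigma N}|\le\sqrt p$. Hence $x_n-x'_n$ belongs to the bounded set $c_1\mathcal R_L$. $\square$

### A.4 Mean square error and jumps

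**Proof of Theorem 3.** If $\Lambda_2(T)>1$, apply Theorem 1(ii) with $e=0$, $k=1$, $\theta=0$ and a large odd $E$. This proves the second assertion.

For the first, suppose that $\Lambda_2(T)<\lambda<1/3$. Take $n=a_0>a_1>a_2$ from Lemma 1, with $n$ large. Let $I_1$ and $I_2$ be the intervals with ages $(a_1,a_0]$ and $(a_2,a_1]$, and put $t=a_2\le\lambda\log n$.

Let $(x,h)$ and $(x',h')$ be independent copies of the signal and its bit string. Let $\Omega$ be the event that $h$ and $h'$ agree in the last $t$ slots. By the Cauchy–Schwarz inequality, $\mathbf P(\Omega)\ge2^{-t}$.

Consider two experiments. In the first, $x$ is transmitted and $h'$ interferes on $I_2$. In the second, $x'$ is transmitted and $h$ interferes on $I_1$. In both, the decoder receives $h$ on $I_1$ and $h'$ on $I_2$. On $\Omega$, the received words coincide, and so do the estimates. Both intervals are expired, so
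$$\mathbf E\big[|x_n-x'_n|^2\,\mathbf 1_\Omega\big]\le4C .$$

Each value of $x_n$ has probability at most $n^{-1/2}$. Hence $\mathbf P(|x_n-x'_n|\le u)\le3u/\sqrt n$ for $u\ge1$. Take $u=2^{-t}\sqrt n/6$, which is at least 1 for large $n$. Then
$$4C\ge u^2\,2^{-t-1}=n\,2^{-3t}/72\ge n^{1-3\lambda}/72 .$$
This is impossible for large $n$. $\square$

**Proof of Theorem 4.** Use steps 1–3, with the multipliers given by Lemma 3 for (8). Choose $\beta>1$ with $2\beta\gamma<\kappa$, and then $K$ with $\kappa_N>2\beta\gamma$. Choose
$$L>\max\big\{N,\ 2q/(\kappa_N-2\beta\gamma)\big\}.$$
The decoder selects any sequence $x'$ with $x'_0=0$ that satisfies (a)–(c) with the received word, and outputs $mz'_{\lfloor n/m\rfloor}$. If there is none, it outputs zero. Suppose that the true sequence satisfies (a)–(c), and define $\sigma$ and $A$ by (6).

Let $s_i=\sum_{(i-1)N<j\le iN}\log^+|x_j-x_{j-1}|$, and define $s'_i$ in the same way for $x'$. Each increment in this sum has modulus at most $2^{s_i}$. Hence $|Z_i-Z_{i-1}|\le2+K2^{s_i}$, and therefore
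$$1+|d_i-d_{i-1}|\le7K\,2^{s_i+s'_i},\qquad Q(d_{i-1},d_i)\ge B^{-1}2^{-\beta(s_i+s'_i)} .$$

Apply Lemma 3 to the frames contained in the range of ages $(0,A]$. The first of them is frame $\sigma+1$, and $\pi(d_{\sigma+1})=Q(d_\sigma,d_{\sigma+1})$ because $d_\sigma=0$. By (c), the sum of $s_i+s'_i$ over these frames is at most $2\gamma A$. By (a), as in Lemma 5, the two strings agree on at least $(1-2\theta)A/N-2$ of them. Consequently,
$$(q-1)\Big(\frac{(1-2\theta)A}{N}-2\Big)\le(2+\log B)\frac AN+2\beta\gamma A .$$
This also holds if there are no such frames. It gives $(\kappa_N-2\beta\gamma)A\le2q$, so $A<L$.

By (b), the increments of both signals have modulus at most one between times $\sigma N$ and $n$. Their walks start from the common value $z_{\sigma K}=z'_{\sigma K}$ and make steps $\pm1$ during this period. By (a), the bits describing these steps agree. Hence $z_{\lfloor n/m\rfloor}=z'_{\lfloor n/m\rfloor}$. Since $m\lfloor n/m\rfloor\ge\sigma N$, estimate (2) applies and gives $|x_n-y_n|\le E$. $\square$
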